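# Tight Bounds for Homotopy-Optimal Post-Processing of Shortest Grid Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A path found by grid search can be post-processed so that it is no longer than any path in its homotopy class. Homotopic Visibility Graph Planning (HVG) gives this guarantee, but may read quadratically many cells. We determine how much of a 2D map has to be read when the map has not been preprocessed. For shortest grid paths with $n$ steps, every post-processor with this guarantee, even a randomized one, needs $\Omega(n\log n)$ cell probes in the worst case. We match this bound with a deterministic $O(n\log n)$-time algorithm for such paths. If the probes are issued in $r$ parallel rounds, the number required lies between $\Omega(n^{1+1/r}/r^2)$ and $O(r\,n^{1+3/r}\log n)$.

## Introduction

Grid search restricts a path to a few headings, so planners usually shorten the path afterwards. Senthil Kumar, Aine, and Likhachev (2022) gave this step a guarantee. Their algorithm HVG returns a path at least as short as the best path homotopic to the input, without triangulating the map. They emphasize that HVG can be parallelized, and suggest pruning and better multi-threading as ways to make it faster. There is much room for this, since its scans from an $n$-step path can read $\Theta(n^2)$ cells even on an empty map of side $n$. However, it is not obvious where such improvements must stop. The guarantee lets the output leave the homotopy class, so most obstacles can be ignored, and a correct answer can be certified with $O(n)$ cells. One might therefore hope for linear work in a few parallel rounds.

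In this work, we show that neither linear work nor near-linear work in a constant number of rounds is possible. The post-processor receives a shortest 4- or 8-connected grid path with at most $n$ steps and learns the map only by probing cells. We prove the following.

- The guarantee of HVG requires $\Omega(n\log n)$ probes (Theorem 1), and $\Omega(n^{1+1/r}/r^2)$ probes if there are $r$ rounds (Theorem 2). These bounds are unconditional and allow randomization.
- The guarantee can be achieved deterministically in $O(n\log n)$ time, or with $O(r\,n^{1+3/r}\log n)$ probes in $r$ rounds (Theorem 3). Hence $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for $n\log^{O(1)}n$ probes.
- On 8-connected grids, beating the worst-case ratio $1.0823\ldots$ between the grid path and the global optimum by any constant requires $\Omega(n^2)$ probes (Theorem 4).

After reviewing related work and fixing terminology, we describe the maps behind the first two theorems and then the matching algorithm. All proofs follow in one section.

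## Related Work

Greedy smoothing deletes vertices of the grid path, and string pulling (Han, Uras, and Koenig 2020) also inserts vertices. HVG introduced the guarantee studied here and is the closest earlier work. It was evaluated experimentally, and we know of no earlier superlinear lower bound for its task.

Computational geometry has efficient algorithms for shortest homotopic paths when a triangulation or a list of obstacles is given (Hershberger and Snoeyink 1994; Bespamyatnikh 2003; Efrat, Kobourov, and Lubiw 2006). Producing that input from a grid means reading the map. From this literature we take the funnel algorithm (Lee and Preparata 1984), canonical sequences (Cabello et al. 2004) and the idea of splitting a path into monotone pieces. Cabello et al. also prove an $\Omega(n\log n)$ bound for testing homotopy. It concerns computation on explicitly given coordinates and does not bound probes.

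Counting collision checks is standard in lazy planning. Haghtalab et al. (2018) give tight bounds for multigraphs with independently blocked edges. Brânzei and Li (2022) study local search and Brouwer fixed points in rounds. Like them, we use nested random instances that reveal one level per round. Our instances branch, so that every level costs linear work even with unlimited adaptivity. The two barriers in our algorithm are a discrete form of the classical method of sub- and supersolutions. Theorem 4 uses the familiar device of plugged parallel corridors, as in Brown Kramer and Sabalka (2009).

## Terminology

**Map:** A map is a rectangle of unit cells, each free or blocked. Cells outside it are blocked. The free space $F$ is the union of the closed free cells. We write $|Q|$ for the Euclidean length of a path $Q$.

**Grid Path:** A grid path joins cell corners $s$ and $g$ by steps contained in $F$. The steps are cell sides and, in the 8-connected case, cell diagonals. A shortest grid path has minimum length among these, as does the output of A\*.

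**Homotopic Guarantee:** For a grid path $P$, let $P_{opt}$ be a shortest path homotopic to $P$ in $F$. A post-processor *succeeds* if it returns a polygonal path $\hat P\subseteq F$ from $s$ to $g$ with $|\hat P|\le|P_{opt}|$. The output may belong to any homotopy class.

**Probes and Rounds:** The post-processor knows $P$ and the dimensions of the map. A probe reveals whether one chosen cell is blocked. In an $r$-round algorithm, probes are issued in $r$ batches, each depending only on the answers to earlier batches and on random coins. Our lower bounds charge only for probes. Running times refer to a RAM with $O(\log n)$-bit words and coordinates relative to $s$.

**Peaks and Valleys:** We identify a piecewise linear function with its graph. A *peak* is a point where the slope strictly decreases, and a *valley* is a point where it strictly increases. Neither has to be a local extremum.

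## Hidden Wall Maps

The construction places a thin wall across the segment $sg$. The shortest route over this wall has two segments, and a shorter wall is placed across each of them, and so on. Finding a wall takes a scan of its segment, and the position of that segment is unknown until the previous wall has been found.

**The input path:** Let $n$ be even. The map is $[0,n]\times[-n,n]$, with $s=(0,0)$ and $g=(n,n/2)$. The path $P$ takes $n/2$ diagonal steps and then $n/2$ steps east. On a 4-connected grid, each diagonal step is replaced by a step north and a step east.

**The walls:** Fix integers $B\ge300$ and $d\ge0$ with $B^d\le n/100$. Take a complete binary tree with levels $0,\dots,d$. A node $v$ on level $k$ has scale $h_v=B^{d-k}$ and a *base* segment $a_vb_v$. The base has horizontal width $\ell_v$ and is the graph of an affine function $\beta_v$. The root has base $sg$. Working from the root down, do the following at each node $v$.

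1. Choose $x_v$ uniformly among the integers in the closed middle third of the base's horizontal range.
2. Choose $y_v$ uniformly among the $h_v$ integers in $(\beta_v(x_v)+h_v,\ \beta_v(x_v)+2h_v]$. The point $c_v=(x_v,y_v)$ is the *apex* of $v$.
3. Block the cells of the wall $[x_v,x_v+1]\times[y_v-8h_v,y_v]$.
4. Give the children of $v$, if any, the bases $a_vc_v$ and $c_vb_v$.

All other cells of the map are free. Let $C_v$ be the polygonal path from $a_v$ to $b_v$ through the apexes in the subtree of $v$, from left to right. Let $C$ be this path for the root.

Put $\theta_v=h_v/\ell_v$. For every node $v$ and every child $v'$ of it,

$$\ell_{v'}\ge \ell_v/3,\qquad \theta_{v'}\le\theta_v/100,\qquad \theta_v\le 1/100,\qquad \ell_v\ge100. \tag{1}$$

The widths on each level add up to $n$. Each possible value of $x_v$ has probability at most $4/\ell_v$.

## Gate Shrinking Algorithm

The algorithm first splits $P$ into pieces that are monotone in both coordinates (Lemma 4). It processes each piece separately and concatenates the results. For one piece, it keeps two barriers that enclose an acceptable output and repeatedly halves the distance between them.

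**Columns:** Translate and reflect the piece so that it starts at the origin and neither coordinate decreases. In the coordinates $(x+y,\ y-x)$, it is the graph of a 1-Lipschitz function $f$ on $[0,L]$, where $L$ is at most twice its number of steps. Each cell becomes a diamond with an integer center $(i,c)$, *top* $(i,c+1)$ and *bottom* $(i,c-1)$. We say that it belongs to column $i$.

A blocked cell in a column $0\le i\le L$ is either *lower*, if $c+1\le f(i)$, or *upper*, if $c-1\ge f(i)$. A height $w$ in that column *hits* a lower cell if $c-1\le w<c+1$, and hits an upper cell if $c-1<w\le c+1$. Two probes determine what a height hits.

**Gates:** Column $i$ has a gate $[V(i),U(i)]$. Initially

$$U(i)=\min\{i,\ f(L)+L-i\},\qquad V(i)=\max\{-i,\ f(L)-L+i\}.$$

These gates have width at most $L$. We interpolate $U$ and $V$ linearly between columns. The *taut string* $T$ is the shortest graph of a function passing through all gates. Two operations shrink the gates.

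**Test:** To test a height $w$ in column $i$, find what it hits. If $w$ is in the gate and hits a lower cell, raise $V(i)$ to that cell's top. If it is in the gate and hits an upper cell, lower $U(i)$ to that cell's bottom. Otherwise change nothing.

**Cut:** Let $\lambda$ be a line and $a<b$ columns at which $\lambda\ge U$. Suppose that, for all $a<i<b$, the height $\lambda(i)$ has been tested and $V(i)\le\lambda(i)<U(i)$. A cut from above sets $U(i)=\lambda(i)$ for these $i$. A cut from below is symmetric and raises $V$.

**Example:** Let $L=6$ and $f(i)=\min\{i,6-i\}$, with one blocked cell centered at $(3,0)$. The table shows some tests and cuts. The resulting taut string turns only at $(3,1)$.

| Operation | $V(0),\dots,V(6)$ | $U(0),\dots,U(6)$ |
|---|---|---|
| Initialize | 0, −1, −2, −3, −2, −1, 0 | 0, 1, 2, 3, 2, 1, 0 |
| Test along $\lambda=0$ | 0, −1, −2, 1, −2, −1, 0 | 0, 1, 2, 3, 2, 1, 0 |
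| Cut with $\lambda=0$ | 0, 0, 0, 1, 0, 0, 0 | 0, 1, 2, 3, 2, 1, 0 |
| Test and cut with $\lambda=1$ | 0, 0, 0, 1, 0, 0, 0 | 0, 1, 1, 1, 1, 1, 0 |

**Blocks:** A block of size $\ell$, a power of two, is a set $I=\{j\ell,\dots,(j+1)\ell-1\}$ that meets $[0,L]$. The blocks form a binary tree, which we root at the smallest block containing all columns. Write $3I=[(j-1)\ell,(j+2)\ell]$.

A block of size at least 2 is *straight* if $3I\subseteq[0,L]$ and some line passes through all gates of $3I$. Such a line is a *guide*. Otherwise the block is *bent*. A block of size 1 is always straight, and any horizontal line through its gate is a guide. The root is bent, and a bent block stays bent as the gates shrink.

**Nets:** Suppose all gates have width at most $m$, and we want to divide this bound by $K$. Here $m,K\ge2$ are powers of two. Put $\delta=m/(4K)$. For a block $I$ of size $\ell$ with guide $\mu$, the *net* consists of all lines $\lambda$ such that:

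- the slope of $\lambda$ is a multiple of $\delta/(8\ell)$ and is within $3m/\ell$ of the slope of $\mu$;
- at the first column of $I$, the value of $\lambda$ is a multiple of $\delta$ and is within $5m$ of the value of $\mu$.

The net has $O(K^2)$ lines. The *window* of $I$ consists of the columns of $[0,L]$ within distance $32K\ell$ of $I$. To *test the net* is to test each of its lines at every column of the window. To *sweep with the net* is to take its lines in turn and perform all available cuts with $a,b$ in the window. Both operations take $O(K^3\ell)$ time.

**Cleaning:** To clean a gate, probe every cell of its column that meets it. Whenever a height in the current gate hits one of these cells, test that height. Afterwards no height in the gate hits anything. A gate of width $m$ is cleaned in $O(m+1)$ time.

**Algorithm 1: Gate Shrinking for one monotone piece**

```
 1  initialize U and V;  K = 2;  m = least power of two >= L
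 2  frontier = the children of the root block
 3  while m >= 2:
 4      mark every block of the frontier unfinished
 5      while the frontier has an unfinished block I:
 6          if I is straight: choose a guide and test the net of I
 7          if I is still straight: sweep with the net, mark I finished
 8          else: replace I by its children, marked unfinished
 9      m = m / 2
10  clean every gate
11  return the taut string T
```

## Proof

We first show that $C$ is the only acceptable output on a hidden wall map, and that a single probe is unlikely to reveal much about it. This gives the two main lower bounds. We then prove that Gate Shrinking is correct and that each phase halves the gates. The last theorem concerns the global optimum. Both main arguments use the following standard optimality condition.

**Lemma 1:** Let $T$ and $Q$ be piecewise linear functions on the same interval, with the same end values. Suppose $Q\ge T$ at every peak of $T$ and $Q\le T$ at every valley of $T$. Then $|Q|\ge|T|$, with equality only if $Q=T$.

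**Proof:** On a common set of breakpoints, length is a strictly convex function of the interior values. Its partial derivatives at $T$ are positive at peaks, negative at valleys and zero elsewhere. The derivative in the direction $Q-T$ is therefore nonnegative. ∎

**Lemma 2:** On every hidden wall map, $P$ is a shortest grid path, every apex is a peak of $C$, and $C$ is the only successful output.

**Proof:** The slope of $a_vc_v$ exceeds that of the base by an amount in $[1.5\theta_v,6\theta_v]$. The slope of $c_vb_v$ falls short by an amount in the same interval. By (1), every slope of $C_v$ is within $7\theta_v$ of the slope of the base. Hence the slope of $C$ drops at $c_v$ by at least $3\theta_v-14\theta_v/100>0$. So $C$ is concave, and all its edges and all bases have slopes in $[0.43,0.57]$.

It follows that $C$ lies below $P$ and that the walls lie below $C$. Thus $P$ and $C$ are homotopic paths in $F$. The path $P$ is a shortest grid path because it is one on the empty map.

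Let $Q\subseteq F$ join $s$ to $g$, with $|Q|\le|C|$. It remains to show that $Q=C$. Let $q_v$ be the point at which $Q$ first leaves the half-plane $x\le x_v$. This point is a limit of free points in the strip $x_v<x<x_v+1$. Its height is therefore either at least $y_v$ or at most $y_v-8h_v$. Call $v$ *high* or *low* accordingly. The points $q_v$ occur along $Q$ from left to right. Joining $s$, these points and $g$ gives the graph $Q'$ of a function, with $|Q'|\le|Q|$.

Let $Z$ be the set of low nodes whose proper ancestors are all high. Obtain the concave path $C'$ from $C$ by replacing $C_v$ with its base for each $v\in Z$. Then $Q'$ passes on or above every vertex of $C'$.

For $v\in Z$, the point $q_v$ is at least $6h_v$ below the base. Hence $Q'$ meets the base at points $a'$ and $b'$ on either side of $q_v$. Replacing the part between them by the segment $a'b'$ saves at least

$$|a'q_v|+|q_vb'|-|a'b'|\ \ge\ |a_vq_v|+|q_vb_v|-|a_vb_v|,$$

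by the triangle inequality. After all these replacements, the path has length at least $|C'|$ by Lemma 1. Therefore

$$|Q'|\ \ge\ |C|+\sum_{v\in Z}\big(|a_vq_v|+|q_vb_v|-|C_v|\big). \tag{2}$$

Since $|a_vb_v|\le1.2\ell_v$, the distance from $q_v$ to the line of the base is at least $5h_v$. Also, each edge of $C_v$ makes an angle with the base whose tangent is at most $7\theta_v$. Consequently

$$|a_vq_v|+|q_vb_v|\ge\sqrt{|a_vb_v|^2+100h_v^2},$$

$$|C_v|\le|a_vb_v|\sqrt{1+49\theta_v^2}\le\sqrt{|a_vb_v|^2+71h_v^2}.$$

Every term of the sum in (2) is thus positive, so $Z$ is empty and all nodes are high. Lemma 1 now gives $Q'=C$, and $|Q|=|Q'|$ gives $Q=C$. ∎

For the next lemma, name each cell by its upper left corner $(x,y)$. Let $\Delta_v(x)$ be the distance from $x$ to the nearer end of the horizontal range of the base of $v$. The *region* $R_v$ consists of the cells with $x$ strictly inside that range and

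$$|y-\beta_v(x)|\le21\,\theta_v\,\Delta_v(x).$$

Let $S_v$ be the set of wall cells in the subtree of $v$. Let $R_v^+$ and $S_v^+$ be the unions of $R_{v'}$ and of $S_{v'}$ over the children $v'$ of $v$. Both are empty for a leaf.

**Lemma 3:** We have $S_v\subseteq R_v$ and $R_v^+\subseteq R_v$, and regions on the same level are disjoint. Conditional on all choices outside the subtree of $v$, every fixed cell $z$ satisfies

$$\Pr[z\in R_v^+]\le\frac{43}{B},\qquad \Pr[z\in S_v^+]\le\frac{1032}{B\ell_v},\qquad \Pr[z\in S_v]\le\frac{8}{\ell_v}.$$

**Proof:** The cells of the wall of $v$ have $|y-\beta_v(x_v)|\le7h_v\le21\theta_v\Delta_v(x_v)$. On the range of a child $v'$, we have $0\le\beta_{v'}-\beta_v\le6\theta_v\Delta_v$ and $21\theta_{v'}\Delta_{v'}\le\theta_v\Delta_v$. This proves the inclusions. Regions on one level have disjoint horizontal ranges.

Now fix $x_v$ as well. The cell $z=(x,y)$ is strictly inside the range of at most one child $v'$. Suppose it is the left child, the other case being symmetric. Let $t\in(0,1)$ be the horizontal distance from $a_v$ to $z$, divided by $\ell_{v'}$. Then

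$$\beta_{v'}(x)=\beta_v(x)+t\,\big(y_v-\beta_v(x_v)\big),\qquad 21\theta_{v'}\Delta_{v'}(x)\le21\,t\,h_{v'}.$$

So $z\in R_{v'}$ confines $y_v$ to an interval of length $42h_{v'}$. That interval contains at most $43h_{v'}$ of the $Bh_{v'}$ equally likely values, which proves the first bound.

The other two bounds follow by induction from the leaves. To lie in $S_v^+$, the cell must lie in the region of a child $v'$. Given this, it lies in $S_{v'}$ with probability at most $8/\ell_{v'}\le24/\ell_v$. Hence $\Pr[z\in S_v^+]\le1032/(B\ell_v)\le4/\ell_v$. The wall of $v$ itself contains $z$ with probability at most $4/\ell_v$. ∎

**Theorem 1:** Suppose a post-processor succeeds with probability at least $2/3$ whenever its input is a shortest grid path. Then it makes $\Omega(n\log n)$ probes in expectation on some such input with at most $n$ steps. This holds for both 4- and 8-connected grids.

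**Proof:** Use a random hidden wall map with $B=300$ and $d=\lfloor\log_{300}(n/100)\rfloor$. The path has at most $3n/2$ steps, which affects only the constant.

For a node $v$, let $\omega_v$ consist of the algorithm's coins and all choices outside the subtree of $v$. The *pruned run* for $v$ is the run with the same coins on the map in which the cells of $S_v$ are freed. Both this run and $\ell_v$ are determined by $\omega_v$. The real run issues the same probes up to and including its first probe in $S_v$. If it makes no such probe, it also has the same output.

The rank of $c_v$ among the peaks of $C$ depends only on $v$. A fixed output can therefore equal $C$ for only one value of $x_v$. By Lemma 2,

$$\Pr[\text{success without probing }S_v\mid\omega_v]\le4/\ell_v\le0.04. \tag{3}$$

Let $A$ be the first $\lceil\ell_v/100\rceil$ distinct cells of $R_v$ probed in the pruned run, or all of them if there are fewer. As $|A|\le\ell_v/50$, Lemma 3 shows that $A$ meets $S_v$ with conditional probability at most $0.16$. Let $p_v=\Pr[\text{success}\mid\omega_v]$, and let $X_v$ count the cells of $R_v\setminus R_v^+$ probed in the real run. There are two cases.

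1. If $|A|<\lceil\ell_v/100\rceil$, the real run probes $S_v$ only when $A$ meets $S_v$. By (3), $p_v\le0.2$.
2. Otherwise, the real run probes all of $A$ whenever $A$ misses $S_v$. The expected size of $A\cap R_v^+$ is at most $43|A|/300$. Hence $\mathbb E[X_v\mid\omega_v]\ge(0.84-43/300)|A|\ge\ell_v/200$.

In both cases, $\mathbb E[X_v\mid\omega_v]\ge(p_v-0.2)\,\ell_v/200$. We have $\mathbb E[\ell_vp_v]=\mathbb E[\ell_v\mathbf 1_{\text{success}}]$, and the widths on a level always add up to $n$. Summing over one level gives

$$\sum_v\mathbb E[X_v]\ \ge\ \frac n{200}\Big(\frac23-\frac15\Big)>\frac n{500}.$$

By Lemma 3, the sets $R_v\setminus R_v^+$ are pairwise disjoint over the whole tree. The expected number of probes therefore exceeds $(d+1)n/500$. ∎

On the 8-connected version of these maps, A\* with the octile heuristic and ties broken toward larger cost-so-far expands only vertices of $P$. Post-processing thus needs asymptotically more probes than the search did.

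**Theorem 2:** If the post-processor of Theorem 1 uses at most $r$ rounds, then it makes $\Omega(n^{1+1/r}/r^2)$ probes in expectation on some such input. The implied constant does not depend on $r$.

**Proof:** Let $d=r$ and $B=\lfloor(n/100)^{1/r}\rfloor$. If $B<300$, then $n^{1/r}$ is bounded and Theorem 1 applies. Otherwise use a random hidden wall map, and let $q$ be the expected number of probes. Put $\eta=1/(10^4r)$.

Let $t_v$ be the first round in which a cell of $S_v$ is probed, or $\infty$ if there is none. Call an internal node $v$ *skipped* if $t_v<\infty$ and round $t_v$ also probes a cell of $S_v^+$. Call it *heavy* if the real run probes more than $\eta B\ell_v$ cells of $R_v$.

The real and pruned runs issue the same probes through round $t_v$. So if $v$ is skipped but not heavy, then $S_v^+$ contains one of the first $\lfloor\eta B\ell_v\rfloor$ cells of $R_v$ probed in the pruned run. By Lemma 3, this has probability at most $1032\eta$ given $\omega_v$.

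Choose an independent uniform real number in $(0,n)$, and consider the branch of nodes whose ranges contain it. Given the map and the coins, $v$ is on this branch with probability $\ell_v/n$. This yields three estimates.

- The branch contains a heavy node with probability at most $rq/(\eta Bn)$, because regions on each level are disjoint.
- It contains a skipped node that is not heavy with probability at most $1032\eta r<0.11$.
- By (3), the algorithm succeeds while the leaf of the branch has $t_v=\infty$ with probability at most $0.04$.

Suppose the algorithm succeeds and none of these events occurs. Then the $r+1$ values $t_v$ along the branch are finite and strictly increasing, which is impossible in $r$ rounds. Hence $2/3\le0.15+10^4r^2q/(Bn)$. The theorem follows from $B\ge n^{1/r}/200$. ∎

**Lemma 4:** In $O(n)$ time and one round of probes, a shortest grid path with $n$ steps can be split into pieces $P^1,\dots,P^k$ that are monotone in both coordinates and satisfy $\sum_j|P^j_{opt}|=|P_{opt}|$.

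**Proof:** Work in the original coordinates. A *strip* is a maximal vertical run of free cells. Each step that changes $x$ crosses exactly one strip. No strip is crossed twice by $P$, since otherwise walking along one of its sides would shorten $P$.

Consider a U-turn: a step that increases $x$, then zero or more vertical steps, then a step that decreases $x$. The first and last steps cross different strips with the same horizontal range. So the vertical steps pass along the right side of a blocked cell between these strips. Let $p$ be an endpoint of that side.

Lift $P$ to the universal cover of $F$. The lift of $P_{opt}$ is a shortest path with the same endpoints. Each lifted strip separates the cover, since a loop crossing it exactly once would not be contractible. The lift of $P$ crosses each of the two strips of the U-turn once. Hence the lift of $P_{opt}$ meets the right sides of both.

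These sides and the vertical steps lie on one lifted vertical segment. A lifted segment is the unique shortest path between any two of its points, so the lift of $P_{opt}$ passes through the lift of $p$. Splitting $P$ at $p$ therefore preserves the sum of the homotopic optima.

Both subpaths are shortest grid paths. Repeat this for all remaining U-turns, in all four orientations. The final pieces are monotone. Only cells adjacent to $P$ are probed, and each step belongs to $O(1)$ U-turns. ∎

From now on, consider one monotone piece in the coordinates of the algorithm. By minimality, every peak of the taut string $T$ lies on $V$ and every valley lies on $U$.

**Lemma 5:** The following hold initially and after every test and cut.

1. $V\le U$, and $V=U=f$ in columns $0$ and $L$.
2. $U(i)$ hits no lower cell, and $V(i)$ hits no upper cell.
3. Every valley of $U$ is the bottom of an upper cell, and every peak of $V$ is the top of a lower cell.

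Moreover, a cut does not change $T$.

**Proof:** Initially $V\le f\le U$, with $U$ concave and $V$ convex, so all three properties hold. By symmetry, it suffices to consider operations that lower $U$.

Suppose a tested height in the gate hits an upper cell. This cannot happen in column $0$ or $L$, because $f(i)$ hits nothing. Since $V(i)$ is at most the tested height and does not hit this cell, it is at most the cell's bottom. That bottom is at least $f(i)$, so it hits no lower cell. Lowering $U(i)$ can create a valley only at $i$. Thus a test preserves all three properties. From then on, the tested height is either outside the gate or hits nothing.

A cut uses only tested heights inside the gates, so it preserves the first two properties. At a changed column, the new $U$ equals $\lambda$ and is at most $\lambda$ at both neighbors, so there is no valley. At an unchanged column, the neighbors have not risen, so no new valley appears.

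Finally, $T\le\lambda$ on $[a,b]$. Otherwise $T-\lambda$ would attain a positive maximum at a peak of $T$ strictly between $a$ and $b$, where $T=V\le\lambda$. So $T$ passes through the new gates and is still the shortest such graph. ∎

**Lemma 6:** At all times, $T$ is 1-Lipschitz and is no longer than the homotopic optimum of the piece. After cleaning, $T\subseteq F$.

**Proof:** A peak of $T$ lies on $V\le T$, so it is a peak of $V$ and hence the top of a lower cell. Likewise, every valley of $T$ is the bottom of an upper cell. In particular, $T\le f$ at peaks and $T\ge f$ at valleys.

A maximal edge of $T$ with the largest slope starts at a valley or in column $0$, and ends at a peak or in column $L$. Its slope is at most the average slope of $f$ over the same interval, hence at most 1. The lower bound $-1$ is symmetric.

For the length, take the centers of the cells that support the peaks and valleys of $T$. From each center draw one ray up and one ray down its column. Homotopic paths have the same sequence of ray crossings after adjacent inverse crossings are cancelled (Cabello et al. 2004). The piece crosses each of these columns once, above the lower cells and below the upper cells. Its sequence is already reduced, so the homotopic optimum meets the same rays in the same order.

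The meeting points are free. They therefore lie on or above the peaks of $T$, and on or below its valleys. By Lemma 1, the polygonal path through them has length at least $|T|$.

After cleaning, no value $T(i)$ hits a cell. Being 1-Lipschitz, $T$ then avoids the interior of every blocked diamond. Suppose it runs along a side shared by two blocked cells. One end of that side is the bottom of one cell, and the other end is the top of the other. Since $T$ hits neither, the first cell is upper and the second is lower. As $f$ is 1-Lipschitz, it must contain the same side, contrary to $P\subseteq F$. So all but finitely many points of $T$ lie in the closed set $F$, and $T\subseteq F$. ∎

**Lemma 7:** Suppose all gates have width at most $m$ when a guide $\mu$ for $I$ is chosen, and the net of $I$ is then tested. Suppose that, after this and any further tests, $I$ is straight and its parent is bent. Then any following sequence of cuts that includes a sweep with this net leaves all gates of $I$ with width at most $m/K$.

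**Proof:** Consider the gates and the taut string $T$ after the tests. Fix $x\in I$ with $0<x<L$, and let $\tau$ be the line that agrees with $T$ on $[x,x+1]$. We show that the sweep achieves $U(x)\le T(x)+2\delta$. By symmetry it also achieves $V(x)\ge T(x)-2\delta$, which suffices because $4\delta=m/K$. We may assume $U(x)>T(x)$. The argument has three steps.

1. *The line $\tau$ is close to the guide.* Both lines pass through the earlier gate at $x$, so $|\tau(x)-\mu(x)|\le m$. We claim that their slopes differ by at most $2m/\ell$. For $\ell=1$, this follows from Lemma 6.

   For $\ell\ge2$, let $\nu$ be a current guide and put $D=T-\nu$. On $3I$ we have $|D|\le m$, with $D\le0$ at peaks and $D\ge0$ at valleys. Suppose $D$ has slope $\sigma>0$ on $[x,x+1]$. If $D(x+1)>0$, then going right within $3I$, the function stays positive, has no peak and keeps slope at least $\sigma$. Otherwise $D(x)<0$, and going left it stays negative, has no valley and keeps slope at least $\sigma$. Either way $\sigma\ell\le m$. Negative slopes are symmetric.

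   Both $\mu$ and $\nu$ pass through the earlier gates at the ends of $3I$, so their slopes differ by at most $2m/(3\ell)$. The claim follows.

2. *The line $\tau$ reaches $U$ nearby on at least one side.* Move away from $x$ in either direction. As long as $T\le\tau<U$, the string has no valley, so $T\le\tau$ also holds in the next column. Since $T=U$ in columns $0$ and $L$, there are nearest columns $j_-<x<j_+$ at which $\tau\ge U$, and
$$V\le T\le\tau\quad\text{on }[j_-,j_+].$$
   Thus $\tau$ passes through all gates strictly between $j_-$ and $j_+$. The parent of $I$ is bent, so one of these two columns is within $4\ell$ of $x$. Assume $x-j_-\le4\ell$, the other case being its mirror image.

3. *A slightly tilted line gives a cut.* Choose a multiple of $\delta/(8\ell)$ that exceeds the slope of $\tau$ by an amount in $[\delta/(8\ell),\delta/(4\ell)]$. Take a line $\lambda$ with this slope whose value at the first column of $I$ is a multiple of $\delta$ and for which $\lambda(x)-\tau(x)\in[\delta,2\delta]$. By step 1, $\lambda$ is in the net. Since $x-j_-\le4\ell$, we have $\lambda\ge\tau$ from $j_-$ onward.

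   Put $j^*=\min\{j_+,\ x+32K\ell\}$. If $j^*<j_+$, then $\lambda(j^*)\ge\tau(j^*)+m\ge V(j^*)+m\ge U(j^*)$. So in all cases $\lambda\ge U$ at $j_-$ and $j^*$, and $\lambda\ge T\ge V$ between them. Both columns lie in the window. These inequalities survive other cuts, by Lemma 5.

   When the sweep reaches $\lambda$, either $U(x)\le\lambda(x)$ already, or a cut applies between the nearest columns on either side of $x$ at which $\lambda\ge U$. Afterwards $U(x)\le\lambda(x)\le T(x)+2\delta$. ∎

**Theorem 3:** Given a shortest 4- or 8-connected grid path with $n\ge2$ steps, Gate Shrinking succeeds deterministically in $O(n\log n)$ time. For every $r\ge1$, there is also a deterministic $r$-round algorithm that succeeds on such paths with $O(r\,n^{1+3/r}\log n)$ probes.

**Proof:** Lemmas 4 and 6 give correctness. In Algorithm 1, the frontier covers every column exactly once, and each of its blocks has a bent parent. By Lemma 7, each phase halves the bound on the gate widths.

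Deciding whether a block is straight, and finding a guide, is a linear program in two variables and takes linear time (Megiddo 1983). A visit to a block of size $\ell$ thus costs $O(\ell)$. The blocks finished in one phase have total size at most $L+1$, and there are $O(\log n)$ phases. Every other visit removes a block from the frontier permanently, and all blocks together have size $O(L\log n)$.

The final gates have width at most 1, so cleaning takes $O(L)$ time. The funnel algorithm computes $T$ in $O(L)$ time (Lee and Preparata 1984). Gate endpoints are integers or values of net lines, so all numbers have $O(\log n)$ bits. Summing over the pieces gives $O(n\log n)$.

For the second claim, if $r\le3$, read all $O(n^2)$ cells within distance $2n+2$ of $s$ and compute $P_{opt}$. Otherwise spend one round on Lemma 4 and treat the pieces simultaneously. Let $K$ be the least power of two with $K\ge n^{1/r}$.

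In each of the next $r-2$ rounds, as long as $m\ge2$, test the nets of all currently straight blocks of every size. This takes $O(K^3n\log n)$ probes. Then sweep with all these nets. After the tests, each column lies in a straight block with a bent parent, and that block was also straight before them. By Lemma 7, we can replace $m$ by $m/K$.

The widths end up at most $\max\{2,\ 4n/K^{r-2}\}=O(K^2)$. The last round cleans the gates with $O(nK^2)$ probes. ∎

It remains to ask whether a similarly cheap post-processor could promise more. A shortest 8-connected grid path is within a factor $\kappa=\sqrt{4-2\sqrt2}$ of the shortest path in $F$ (see Bailey et al. 2015), so this ratio needs no probes at all.

**Theorem 4:** Fix $1\le\rho<\kappa$. Suppose that, given any shortest 8-connected grid path, a post-processor returns with probability at least $2/3$ a path in $F$ at most $\rho$ times as long as the shortest one. Then it makes $\Omega(n^2)$ probes in expectation on some such input with $n$ steps.

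**Proof:** Put $\alpha=\sqrt2-1$, and choose $0<\gamma<1/5$ with $\rho(1+2\gamma)<\kappa$. On the map $[0,n]\times[-n,n]$, let $s=(0,0)$ and $g=(n,\lfloor\alpha n\rfloor)$. Let $P$ take its diagonal steps first and then go east. Then $|P|=\kappa|sg|+O(1)$.

Free only the cells touching $P$, the first and last $\lceil\gamma n\rceil$ vertical columns of cells, and $M=\lfloor\gamma n/10\rfloor$ corridors. Corridor $j$ consists of the cells meeting the line $y=\alpha x-10j$, for $1\le j\le M$. Plug each corridor by blocking its cells in one of the remaining columns, chosen independently and uniformly. For large $n$ there are at least $n/2$ choices. Finally, remove the plug of a uniformly random corridor $J$.

The route through corridor $J$ has length at most $(1+2\gamma)|sg|+O(1)$. A path that does not cross the removed plug must pass within $O(1)$ of the bend of $P$, and has length at least $|P|-O(1)$. For large $n$, every acceptable output therefore crosses the removed plug.

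Let $q$ be the expected number of probes. Stopping after $10q$ probes loses at most $1/10$ in success probability. Run the stopped algorithm on the map with all plugs present. Until it hits plug $j$, the run does not depend on that plug's position. So it hits the plug within its first $n/20$ probes in corridor $j$ with probability at most $1/10$. It makes more than $n/20$ probes in corridor $J$ with probability at most $200q/(nM)$.

If this run misses plug $J$, the real run has the same output. Given the plugs, a fixed output is acceptable for at most one $J$. Hence $2/3\le1/5+200q/(nM)+1/M$, and $q=\Omega(n^2)$. ∎

## Conclusion & Future Work

On 2D maps without preprocessing, the guarantee of HVG for a shortest grid path costs $\Theta(n\log n)$ in both probes and time. No pruning rule can make the cost linear, and $n\log^{O(1)}n$ probes require $\Omega(\log n/\log\log n)$ rounds however many threads are available.

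The bounds are asymptotic. We have not optimized their constants or implemented Gate Shrinking. The lower bounds also apply to post-processors that accept arbitrary grid paths, but our upper bounds do not cover all suboptimal inputs, such as those of weighted A\*. The exact exponent for a fixed number $r\ge2$ of rounds, between $1+1/r$ and $1+3/r$, is not settled here.
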